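\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Lrn}{\mathsf{Lrn}}
\newcommand{\ERM}{\mathsf{ERM}}
\newcommand{\Risk}{\mathrm{Risk}}
\newcommand{\Rep}{\mathcal{R}ep}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\operatorname*{\mathbb{E}}}

\title{Learning under instance-targeted poisoning requires improper learners and exponentially large ensembles}
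\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An instance-targeted poisoning adversary sees the training set, the learner's randomness and the test example, and then replaces $b$ of the $m$ training examples. Every class of finite VC dimension can be learned under such attacks when $b=o(m)$. All known learners with this guarantee are improper, and it has been open whether they must be.

We show that they must. There is a class of VC dimension $2$ on which every proper learner, even a randomized one, has risk at least $1/2-o(1)$, and a class of VC dimension at most $3$ on which the risk is $1-o(1)$. The attack replaces only $O(\sqrt{m\log m})$ examples and uses correct labels. Dimension $2$ is the least possible: every class of VC dimension $1$ is properly learnable, although randomness may be needed.

We also determine how far from proper a robust learner has to be. In VC dimension $d$, any learner that votes among fewer than $2^{d-2}$ hypotheses from the class can be forced to have risk $1-o(1)$, while a majority of $O(2^d)$ hypotheses attains the optimal risk $O(db/m)$. Without an attack, one hypothesis suffices for learning and three suffice for the optimal rate.
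\end{abstract}

\tableofcontents

\section{Introduction}

A basic lesson of PAC learning is that a learnable class $\cH$ of binary classifiers can be learned without leaving it: any member of $\cH$ that fits the training set will do. This remains true when an adversary corrupts a small fraction of the data in order to raise the overall error \citep{BEK02}.

The situation is less clear when the adversary cares about a single test instance and can tailor the corruption to it. \citet{GKM21} formalized learning under these \emph{instance-targeted} attacks and proved two general positive results for sublinear budgets. If the learner's coins are hidden from the adversary, then a proper learner exists. If the adversary sees the coins, which is their default model, then an improper learner exists, namely a majority vote over many models. Later work found optimal or near-optimal rates \citep{HKMMM22,CKMW25} and gave proper learners for special classes such as halfspaces. For general classes, however, the learners in the default model have remained improper. An ensemble is costlier to store, evaluate and interpret than one model, so one would like to know whether this cost can be avoided.

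\paragraph{Problem setup.} A distribution $D$, realizable by $\cH$, is fixed first. Then a training set $\cS\sim D^m$, the learner's seed $r$ and a test example $(x,y)\sim D$ are drawn independently. The adversary sees all three and replaces at most $b$ examples of $\cS$. The risk is the probability that some replacement makes the learner mislabel $x$. For VC dimension $d$ and $1\le b\le m/d$, the optimal risk of unrestricted learners is $\Theta(db/m)$ \citep{HKMMM22}.

\paragraph{Main questions.} Is every class of finite VC dimension \emph{properly} learnable whenever $b=o(m)$? If not, how many members of the class must a robust predictor combine?

\paragraph{Our contribution.} We answer both questions.

\emph{Proper learning is impossible.} There is a class of VC dimension $2$ on which every randomized proper learner has risk at least $1/2-6/m$ as soon as $b\ge 2\sqrt{m\ln m}$ (Theorem~\ref{thm:proper}). So corrupting any fixed fraction of the data, however small, reduces every proper learner to the accuracy of a coin toss. For smaller budgets the risk of proper learners is still nearly quadratic in $b$, while that of improper learners is linear (Corollary~\ref{cor:small}).

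\emph{The size of robust ensembles is $\Theta(2^d)$.} For every $d\ge3$ there is a class of VC dimension at most $d$ on which ensembles of fewer than $2^{d-2}$ members have risk $1-O(1/m)$ under a budget of $O_d(\sqrt{m\log m})$ (Theorem~\ref{thm:ensemble}). This holds however the members are trained, and for every way of combining them that respects unanimous votes. Conversely, $O(2^d)$ members always give the optimal risk (Theorem~\ref{thm:upper}). This upper bound combines known tools, and we include it to show that the lower bound is tight.

\emph{Dimension one.} Every class of VC dimension $1$ is properly learnable when $b=o(m)$. Some of these classes have no deterministic robust proper learner, so coins help even though the adversary sees them (Theorem~\ref{thm:one}).

\emph{Technique.} The difficulty in the lower bounds is that $D$ is fixed before the seed is drawn. A learner that faces many equally good hypotheses can let the seed pick one, and then no attack changes its choice. We build classes in which these hypotheses have no consistent names. Instances lie over the vertices of a layered graph, the candidates have local names at each vertex, and every edge permutes the names. High girth keeps the VC dimension small. A martingale decomposition and Ramsey's theorem show that, on a suitable $D$, the learner's choice is almost uniformly random \emph{even given the seed}. Its randomness therefore comes from the training set, which the adversary can steer by concentration of measure.

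\subsection{Related work}

The closest work is that of \citet{HKMMM22}. Besides the rate $\Theta(db/m)$, they gave proper learners for classes of finite projection number, including risk $O(d^3b/m)$ for halfspaces. They left open the case of general classes. \citet{CKMW25} obtained the agnostic excess risk $\widetilde\Theta(\sqrt{db/m})$. They use a proper learner with hidden coins and then convert it to one with visible coins. Theorem~\ref{thm:proper} shows that no such conversion can preserve properness. \citet{BBHS22} studied certificates of correctness under targeted attacks. Certified defenses based on partitioning and on bagging are due to \citet{LF21} and \citet{JCG21}.

Separations between proper and improper learning are known in other models. \citet{BHQS21} allow \emph{unboundedly many} correctly labeled insertions. For classes of infinite hollow star number, they rule out proper learners that are deterministic or consistent. Our adversary has a sublinear budget, and our learners need be neither. For non-targeted noise, \citet{Bla26} showed that improperness is needed to obtain the optimal constants. For test-time attacks, \citet{MHS19} showed that VC classes are learnable but not always properly. \citet{GKM21} pointed out the resemblance to their own improper learner, and our result shows that the analogy extends to the impossibility. Also for test-time attacks, \citet{Mon26} proved that the number of oracle calls needed is governed by the dual VC dimension. That lower bound, like ours, indexes instances by small sets of hypotheses and uses permuted copies of this gadget. There the permutations are hidden from the learner, whereas our learners know the class completely.

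Several ideas in our proofs come from earlier work. The use of Ramsey's theorem to homogenize a learner follows \citet{ALMM19}. The amplification of a small error probability by $\widetilde O(\sqrt m)$ clean replacements is the attack of \citet{MDM19}. Permuting names along edges is a graph lift, as in \citet{BL06}. Topological lower bounds for deterministic or stable learners appear in \citet{HKMMM22} and \citet{CMY23}.

\section{Definitions}

\paragraph{Basic definitions and notation.} We write $[n]=\{1,\dots,n\}$. Labels are in $\{0,1\}$, and the domain $\cX$ is countable so that no measurability issues arise. A distribution $D$ on $\cX\times\{0,1\}$ is \emph{realizable} if some $h\in\cH$ has error zero on it. A learner $\Lrn$ maps a seed $r$ and a sequence of examples $\cS$ to a predictor $\Lrn_r(\cS)$, measurably in $r$. It may know $\cH$, $m$ and $b$, and its running time is unrestricted.

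\paragraph{Notation for the poisoning setting.} Following \citet{GKM21}, $\Rep_b(\cS)$ is the set of sequences obtained from $\cS$ by replacing at most $b$ examples and then reordering.

\begin{definition}[Risk and learnability]\label{def:risk}
The \emph{expected targeted-poisoning risk} of $\Lrn$ is
\[
\Risk_b(\Lrn,m,D)=\Pr_{\cS\sim D^m,\ r,\ (x,y)\sim D}\big[\exists\,\cS'\in\Rep_b(\cS):\ \Lrn_r(\cS')(x)\ne y\big].
\]
We say that $\Lrn$ \emph{learns $\cH$ under budget $b(m)$} if the supremum of $\Risk_{b(m)}(\Lrn,m,D)$ over realizable $D$ tends to $0$ as $m\to\infty$.
\end{definition}

This is the risk of \citet{GKM21} averaged over $\cS$ and $r$. By Markov's inequality, it tends to $0$ exactly when their $(\varepsilon,\delta)$ guarantee holds for every $\varepsilon,\delta$ and all large $m$.

\begin{definition}[Ensemble learners]
A \emph{$k$-ensemble learner} outputs \emph{members} $h_1,\dots,h_k\in\cH$ together with a predictor $f$ such that $f(x)\in\{h_1(x),\dots,h_k(x)\}$ for all $x$. A \emph{proper} learner is a $1$-ensemble learner.
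\end{definition}

The definition covers weighted majorities, unions, intersections, and any data-dependent rule that selects a member separately for each $x$.

\begin{remark}[Strength of the adversary]
Our upper bounds hold against all of $\Rep_b$. The attacks in our lower bounds never reorder the examples, and they only substitute examples from the support of $D$. In particular, they use correct labels.
\end{remark}

\section{Our results}

We begin with the two lower bounds, which share one proof. We then give the matching upper bound on the size of ensembles, and finally treat VC dimension one.

\subsection{Limits of proper learners and small ensembles}

\begin{theorem}[Proper learning fails in VC dimension two]\label{thm:proper}
There is a countable class $\cH$ of VC dimension $2$ with the following property. For every randomized proper learner $\Lrn$, every $m\ge12$ and every $b\ge2\sqrt{m\ln m}$, there is a realizable distribution $D$ with
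\[
\Risk_b(\Lrn,m,D)\ge\frac12-\frac6m .
\]
\end{theorem}

\begin{theorem}[Small ensembles fail]\label{thm:ensemble}
Let $d\ge3$ and $1\le k<2^{d-2}$. There is a countable class $\cH$ of VC dimension at most $d$ with the following property. For every randomized $k$-ensemble learner $\Lrn$, every $m\ge12$ and every $b\ge2\sqrt{km\ln m}$, there is a realizable distribution $D$ with
\[
\Risk_b(\Lrn,m,D)\ge1-\frac{11}m .
\]
\end{theorem}

Before the proof, we construct the classes and establish a lemma about them. Each class has one finite \emph{component} for each $m\ge12$. Fix $m$ and $k$, with $k=1$ for Theorem~\ref{thm:proper}, and set
\[
q=km^2,\qquad \cJ=\{J\subseteq[q]:|J|=k\},\qquad Q=|\cJ|,\qquad M=4m^4Q^2,\qquad \Delta=3QM^2 .
\]
Note that $Q\le(em^2)^k\le m^{3k}$. By Ramsey's theorem, choose $N$ so that every coloring of the $(m+1)$-subsets of $[N]$ with $(M+1)^{m+1}$ colors has a homogeneous set of size $3M$.

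\paragraph{The layered graph.} Take a finite $2\Delta$-regular simple graph of girth greater than $4N$ (Fact~\ref{fact:girth}), and let $\nu$ be its number of vertices. Orient it along Euler tours, so that all in-degrees and out-degrees equal $\Delta$. Let the \emph{layers} $V_0,\dots,V_N$ be disjoint copies of its vertex set, and let $V$ be their union. For each arc $u\to v$ and each $l\in[N]$, put an edge from the copy of $u$ in $V_{l-1}$ to the copy of $v$ in $V_l$. An undirected cycle in the layered graph projects to a closed non-backtracking walk of the same length. Hence the layered graph also has girth greater than $4N$.

Write $w\preceq z$ if there is a directed path from $w$ to $z$, possibly of length zero.

\begin{claim}[Paths and joins]\label{clm:join}
Directed paths between two given vertices are unique. If $v,v'$ have a common upper bound under $\preceq$, then they have a least one, denoted $v\vee v'$. If $v_1,\dots,v_t$ with $t\ge2$ have a common upper bound, then for some $j\ne1$ the vertex $v_1\vee v_j$ is an upper bound of all of them.
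\end{claim}

\begin{proof}
By the girth bound, two vertices are joined by at most one simple undirected path of length at most $2N$. This gives the first statement.

Let $z$ be a common upper bound of $v$ and $v'$, and let $z_0\preceq z$ be the first common vertex of their paths to $z$. Going from $v$ up to $z_0$ and then down to $v'$ is a simple path of length at most $2N$. This path does not depend on $z$, and so neither does its top vertex $z_0$. Thus $z_0$ is the least upper bound.

Finally, if $z$ is above all of $v_1,\dots,v_t$, then every $v_1\vee v_j$ lies on the unique path from $v_1$ to $z$. Take the highest one.
\end{proof}

Next we attach a permutation of $[q]$ to every edge. Permutations act on $\cJ$ in the natural way.

\begin{claim}[Mixing permutations]\label{clm:mix}
There are permutations $\pi_e$ of $[q]$, one for each edge $e$, such that the following holds for every $l\in[N]$. Let $f:V_{l-1}\times\cJ\to[-1,1]$ and $g:V_l\times\cJ\to[-1,1]$, with $\sum_Jg(w',J)=0$ for every $w'\in V_l$. Then
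\[
\E_{e=(w,w'),\,J}\big[f(w,J)\,g(w',\pi_eJ)\big]\le\frac1M ,
\]
where $e$ is a uniform edge from $V_{l-1}$ to $V_l$ and $J\in\cJ$ is uniform and independent of $e$.
\end{claim}

\begin{proof}
Treat each $l$ separately, and choose the $\pi_e$ uniformly and independently. For arbitrary $f$ and $g$, let $\bar f$ and $\bar g$ be their averages over $J$, and put
\[
B(f,g)=\E_{e=(w,w')}\Big[\E_J\big[f(w,J)g(w',\pi_eJ)\big]-\bar f(w)\bar g(w')\Big].
\]
If $f$ and $g$ are $\pm1$-valued, this is an average of $\nu\Delta$ independent variables of mean zero, each confined to an interval of length $2$. By Hoeffding's inequality it exceeds $1/M$ with probability at most $\exp(-\nu\Delta/(2M^2))=\exp(-3\nu Q/2)$. There are $4^{\nu Q}$ such pairs and $\ln 4<3/2$, so some choice of permutations gives $B\le1/M$ for all of them. Since $B$ is bilinear, the bound extends to $[-1,1]$-valued functions. The claim is the case $\bar g=0$.
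\end{proof}

Fix these permutations. For $w\preceq z$, let $\tau_{w,z}$ be their composition along the path from $w$ to $z$. Then $\tau_{w,z}=\tau_{w',z}\circ\tau_{w,w'}$ whenever $w\preceq w'\preceq z$.

\begin{definition}[The hard classes]\label{def:class}
Define a family $\cA$ of subsets of $[q]$ by
\[
\cA=\big\{[q],\{1\},\dots,\{q\}\big\}\ \text{ for Theorem~\ref{thm:proper}},\qquad
\cA=\big\{[q]\setminus J:J\in\cJ\big\}\ \text{ for Theorem~\ref{thm:ensemble}}.
\]
Component $m$ has domain $V\times\cA$ and a hypothesis $h_{z,c}$ for each $z\in V$ and $c\in[q]$. We say that $h_{z,c}$ \emph{covers} $w$ if $w\preceq z$. In that case its \emph{track at $w$} is $\tau_{w,z}^{-1}(c)$. We set
\[
h_{z,c}(w,A)=1\iff h_{z,c}\text{ covers $w$ and its track at $w$ lies in $A$}.
\]
The class $\cH$ is the union of the components over $m\ge12$, on the disjoint union of their domains. Outside its own component, a hypothesis is zero and covers no vertex.
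\end{definition}

The definition gives the following rule, which we use throughout:
\begin{equation}\label{eq:transport}
\text{if $w\preceq w'$ and $h$ covers $w'$, then $h$ covers $w$, and $\tau_{w,w'}$ maps its track at $w$ to its track at $w'$.}
\end{equation}

\begin{claim}[VC dimension]\label{clm:vc}
The class for Theorem~\ref{thm:proper} has VC dimension at most $2$. The class for Theorem~\ref{thm:ensemble} has VC dimension at most $d$.
\end{claim}

\begin{proof}
Suppose that $t\ge3$ points $x_i=(v_i,A_i)$ are shattered. Some hypothesis labels them all $1$, so they lie in one component and the $v_i$ have a common upper bound. We may choose any of the points to be $x_1$. By Claim~\ref{clm:join}, we can then number the rest so that $z_0=v_1\vee v_2$ is above every $v_i$. A hypothesis that labels $x_1$ and $x_2$ with $1$ covers $z_0$. By \eqref{eq:transport}, its track at $z_0$ determines its labels on all $t$ points.

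For the first class, choose $x_1$ so that $A_1$ is a singleton if any $A_i$ is. If none is, then $h(x_1)=h(x_2)=1$ forces $h(x_3)=1$. Otherwise, $h(x_1)=h(x_2)=1$ determines the track at $v_1$, hence the track at $z_0$, hence $h(x_3)$. Both cases contradict shattering.

For the second class, the $2^{t-3}$ labelings that begin with $(1,1,0)$ need distinct tracks at $z_0$. Only $k$ tracks give $x_3$ the label $0$. So $2^{t-3}\le k<2^{d-2}$, and $t\le d$.
\end{proof}

We now come to the main lemma. Let $\omega=(w_0,\dots,w_N)$ be a uniformly random directed path through all layers, and write $\tau_l=\tau_{w_0,w_l}$. Equivalently, $w_0$ is uniform in $V_0$ and each step follows a uniform outgoing edge. By regularity, each edge $(w_{l-1},w_l)$ is uniform among the edges from $V_{l-1}$ to $V_l$.

\begin{definition}[Selectors]
Let $r$ be a random seed and let $\alpha$ be a random variable with finitely many values, where $r,\alpha,\omega$ are independent. A \emph{selector} is a measurable map $K$ that takes $r$, $\alpha$ and a sequence of $m$ vertices, and returns an element of $\cJ$. For $\sigma=(l_1,\dots,l_m,\alpha)$ with $l_i\in[N]$, we put $a=\min_il_i$ and
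\[
T=T(r,\omega,\sigma)=\tau_a^{-1}K(r,\alpha,w_{l_1},\dots,w_{l_m})\in\cJ .
\]
\end{definition}

Thus a selector sees $m$ vertices of the path and names $k$ tracks at the lowest of them. The set $T$ records the names of these tracks at $w_0$. The lemma says that no selector can make $T$ depend mainly on the seed and the path.

\begin{lemma}[No selector is stable]\label{lem:main}
For every selector there is a set $Y\subseteq[N]$ of size $M$ such that, if $l_1,\dots,l_m$ are uniform in $Y$ and independent of each other and of $(r,\alpha,\omega)$, then
\[
\E_{r,\omega}\ \sum_{J\in\cJ}\Big|\Pr_\sigma[T=J]-\frac1Q\Big|\le\frac1m .
\]
\end{lemma}

\begin{proof}
We work in the space $L^2$ of functions of $(\omega,J)$, where $J\in\cJ$ is uniform and independent of $\omega$. Let $P_l$ denote conditional expectation given $(J,w_0,\dots,w_l)$. The $P_l$ are orthogonal projections onto an increasing chain of subspaces. So for $y\le y'$, the operator $P_{y'}-P_y$ is an orthogonal projection, and the projections that belong to disjoint intervals $(y,y']$ have orthogonal ranges. For each $r$ and $\sigma$, define
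\[
F_{r,\sigma}(\omega,J)=\one[T(r,\omega,\sigma)=J]-\frac1Q .
\]
Then $|F_{r,\sigma}|\le1$. We will choose $Y$ so that these functions are almost orthogonal for independent values of $\sigma$.

\paragraph{Layers outside the sample.} Fix $r$ and $\sigma$, and write $F=F_{r,\sigma}$ and $J_l=\tau_lJ$. Then
\[
F=\one[K(r,\alpha,w_{l_1},\dots,w_{l_m})=J_a]-\frac1Q .
\]
This expression shows that
\begin{equation}\label{eq:above}
P_yF=F\qquad\text{for }y\ge\max_il_i .
\end{equation}
Given $(J,w_0,\dots,w_a)$, the rest of the path is a random walk from $w_a$. Since $K$ sees no vertex below layer $a$, we get $P_aF=g(w_a,J_a)$, where
\[
g(w,J')=\Pr[K=J'\mid w_a=w]-\frac1Q .
\]
We have $|g|\le1$ and $\sum_{J'}g(w,J')=0$. Averaging over the edge that leaves $w_{a-1}$ gives $P_{a-1}F=f(w_{a-1},J_{a-1})$ for some $f$ with $|f|\le1$. The set $J_{a-1}$ is uniform and independent of $\omega$, so Claim~\ref{clm:mix} gives $\|P_{a-1}F\|^2=\langle P_{a-1}F,P_aF\rangle\le1/M$. Hence
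\begin{equation}\label{eq:below}
\|P_yF\|^2\le\frac1M\qquad\text{for }y<\min_il_i .
\end{equation}

\paragraph{Layers between sample points.} For an $m$-subset $I$ of $[N]$ and $y\in[N]$, let
\[
\Phi_I(y)=\E\|P_yF_{r,\sigma}\|^2\in[0,1].
\]
Here the expectation is over $r$, $\alpha$ and a uniform ordering $(l_1,\dots,l_m)$ of $I$. Color each set $U=\{y_0<\dots<y_m\}\subseteq[N]$ by the vector
\[
\big(\lfloor M\,\Phi_{U\setminus\{y_i\}}(y_i)\rfloor\big)_{i=0}^m\in\{0,\dots,M\}^{m+1}.
\]
Take a homogeneous set of size $3M$ and split it into $M$ consecutive triples $y^-<y<y^+$. Let $Y$ consist of the middle elements.

Let $I\subseteq Y$ have size $m$, and let $l<u$ be consecutive elements of $I$. The sets $I\cup\{l^+\}$ and $I\cup\{u^-\}$ have the same color, and the added element has the same rank in both. Therefore, with the same expectation as above,
\begin{equation}\label{eq:between}
\E\|(P_{u^-}-P_{l^+})F_{r,\sigma}\|^2=\Phi_I(u^-)-\Phi_I(l^+)\le\frac1M .
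\end{equation}

\paragraph{Near orthogonality.} From now on the $l_i$ are independent and uniform in $Y$. Define
\[
G_{r,\sigma}=\sum_{i=1}^m\big(P_{l_i^+}-P_{l_i^-}\big)F_{r,\sigma}
\]
if the $l_i$ are distinct, and $G_{r,\sigma}=0$ otherwise. In both cases $\|G_{r,\sigma}\|\le1$.

Suppose the $l_i$ are distinct. By \eqref{eq:above}, the difference $F_{r,\sigma}-G_{r,\sigma}$ is the orthogonal sum of $P_{a^-}F_{r,\sigma}$ and the $m-1$ terms bounded in \eqref{eq:between}. Given the set $I=\{l_1,\dots,l_m\}$, its expected squared norm is at most $m/M$, by \eqref{eq:below} and \eqref{eq:between}. The $l_i$ fail to be distinct with probability at most $m^2/(2M)$. By Jensen's inequality,
\[
\E_r\Big\|\E_\sigma(F_{r,\sigma}-G_{r,\sigma})\Big\|^2\le\E_{r,\sigma}\|F_{r,\sigma}-G_{r,\sigma}\|^2\le\frac mM+\frac{m^2}{2M}\le\frac{m^2}M .
\]
Let $\sigma'$ be an independent copy of $\sigma$. The intervals $(y^-,y^+]$ for $y\in Y$ are disjoint. So $G_{r,\sigma}$ and $G_{r,\sigma'}$ are orthogonal unless $\sigma$ and $\sigma'$ share a layer, which has probability at most $m^2/M$. Thus
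\[
\E_r\Big\|\E_\sigma G_{r,\sigma}\Big\|^2=\E_{r,\sigma,\sigma'}\langle G_{r,\sigma},G_{r,\sigma'}\rangle\le\frac{m^2}M .
\]
Together these bounds give $\E_r\|\E_\sigma F_{r,\sigma}\|^2\le4m^2/M=1/(mQ)^2$. The quantity in the lemma equals $Q\cdot\E_{r,\omega,J}|\E_\sigma F_{r,\sigma}(\omega,J)|$, which is at most $1/m$ by the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:proper} and~\ref{thm:ensemble}]
We use the classes of Definition~\ref{def:class}, whose dimensions are bounded in Claim~\ref{clm:vc}. (The first class has dimension exactly $2$, since otherwise the bound below would contradict Theorem~\ref{thm:one}.) Fix $\Lrn$ and $m$, and work in component $m$.

For $w\in V$ and $J\in\cJ$, define a \emph{bundle} $\cE(w,J)$ of $s$ labeled examples:
\begin{align*}
\cE(w,J)&=\big\{\,((w,[q]),1),\ ((w,J),0)\,\big\}, & s&=2, &&\text{for Theorem~\ref{thm:proper}},\\
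\cE(w,J)&=\big\{\,((w,[q]\setminus J),1)\,\big\}, & s&=1, &&\text{for Theorem~\ref{thm:ensemble}}.
\end{align*}
Bundles have two properties.
\begin{itemize}
\item[(B1)] A hypothesis that covers $w$, with its track at $w$ outside $J$, is correct on all of $\cE(w,J)$.
\item[(B2)] If every member of the learner's output that covers $w$ has its track at $w$ in $J$, then the output errs on some example of $\cE(w,J)$.
\end{itemize}
Property (B1) is immediate. For (B2) in the first class, the single member errs on the positive example if it does not cover $w$, and on the negative example if it does. In the second class, all members predict $0$, and hence so does the ensemble.

\paragraph{The learner as a selector.} Let $\alpha=(J_i,t_i)_{i\in[m]}$ be uniform in $(\cJ\times[s])^m$. Given $r$, $\alpha$ and vertices $v_1,\dots,v_m$, form the training set whose $i$-th example is the $t_i$-th element of $\cE(v_i,J_i)$, and run $\Lrn_r$ on it. Let $v$ be the first $v_i$ of lowest layer. Collect the tracks at $v$ of those members that cover $v$. There are at most $k$ of them. Let $K$ be the lexicographically first set in $\cJ$ that contains them.

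Let $Y$ be the set that Lemma~\ref{lem:main} gives for this selector. Write $\cS(\omega,\sigma)$ for the training set obtained with $v_i=w_{l_i}$. If $l\ge a$, then by \eqref{eq:transport} every member that covers $w_l$ also covers $w_a$, and its track at $w_l$ lies in $\tau_lT$. By (B2),
\begin{equation}\label{eq:err}
l\ge a\quad\Longrightarrow\quad\Lrn_r(\cS(\omega,\sigma))\text{ errs on some example of }\cE(w_l,\tau_lT).
\end{equation}

\paragraph{The hard distributions.} For a path $\omega$, define $D_\omega$ as follows. Choose $l\in Y$ uniformly, choose $J\in\cJ$ uniformly subject to $1\notin J$, and output a uniform element of $\cE(w_l,\tau_lJ)$. The hypothesis $h_{w_N,\tau_N(1)}$ has track $\tau_l(1)$ at $w_l$, so it realizes $D_\omega$ by (B1).

Call $\sigma$ \emph{clean} if $\tau_{l_i}(1)\notin J_i$ for all $i$. For every $\omega$, this fails with probability at most $mk/q=1/m$. Conditioned on $\sigma$ being clean, $\cS(\omega,\sigma)$ has distribution $D_\omega^m$.

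\paragraph{Most bundles are mislabeled with non-negligible probability.} Let $l\in Y$ and $J\in\cJ$ be uniform and independent of everything else. As functions of $(r,\omega,l,J)$, define
\[
\bar p=\Pr_\sigma[T=J],\qquad p=\Pr_\sigma[T=J,\ \sigma\text{ is clean},\ a\le l].
\]
Lemma~\ref{lem:main} says that $\E|Q\bar p-1|\le1/m$. The layers $l,l_1,\dots,l_m$ are exchangeable, so $\Pr[l<a]\le1/(m+1)$. Hence
\[
\E\big[Q(\bar p-p)\big]=\Pr[\sigma\text{ is not clean, or }l<a]\le\frac2m .
\]
So $\E|Qp-1|\le3/m$, and Markov's inequality gives $\Pr[p<1/(2Q)]\le6/m$. Also $\Pr[1\in J]=k/q\le1/m$. It follows that
\begin{equation}\label{eq:most}
\Pr_{r,\omega,l,J}\Big[p\ge\frac1{2Q}\ \Big|\ 1\notin J\Big]\ge1-\frac7m .
\end{equation}

\paragraph{The attack.} Fix $(r,\omega,l,J)$ with $1\notin J$ and $p\ge1/(2Q)$. By \eqref{eq:err}, a training set $\cS\sim D_\omega^m$ makes $\Lrn_r$ err on some example of $\cE(w_l,\tau_lJ)$ with probability at least $p$. Since $s\le2$, this bundle contains an example $(x,y)$ for which
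\[
\mathcal B=\{\cS\in\operatorname{supp}(D_\omega)^m:\Lrn_r(\cS)(x)\ne y\}
\]
has measure at least $1/(4Q)$ under $D_\omega^m$. When $(x,y)$ is the test example, the adversary moves $\cS$ into $\mathcal B$ if $b$ replacements suffice. By Fact~\ref{fact:blow}, this fails with probability at most
\[
4Q\exp(-b^2/m)\le4m^{3k}m^{-4k}\le\frac4m .
\]
Given $l$ and $J$, the test example equals $(x,y)$ with probability $1/s$. Combining this with \eqref{eq:most},
\[
\E_\omega\ \Risk_b(\Lrn,m,D_\omega)\ge\frac1s\Big(1-\frac7m\Big)\Big(1-\frac4m\Big)\ge\frac1s\Big(1-\frac{11}m\Big).
\]
Some fixed path $\omega$ attains this bound, and $D=D_\omega$ proves the theorems.
\end{proof}

Diluting the hard distribution gives a separation for smaller budgets too. On the same class, improper learners have risk $O(b/m)$.

\begin{corollary}[Smaller budgets]\label{cor:small}
There is a constant $c>0$ such that the following holds for the class of Theorem~\ref{thm:proper}. For every randomized proper learner $\Lrn$ and all $m\ge b\ge48$, some realizable $D$ has
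\[
\Risk_b(\Lrn,m,D)\ge c\cdot\min\Big\{1,\ \frac{b^2}{m\ln b}\Big\}.
\]
\end{corollary}

\begin{proof}
Let $n\le m$ be the largest integer with $4n\ln n\le b^2$. Then $n\ge48$ and $n=\Omega(\min\{m,b^2/\ln b\})$. Put $\rho=n/(8m)$, and fix a point $x_0$ outside component $n$.

Define a proper learner $\Lrn'$ on $n$ examples. Its seed consists of $r$ and a set $R\subseteq[m]$ that contains each position independently with probability $\rho$. If $|R|\le n$, it places its first $|R|$ examples at the positions in $R$, fills the other positions with $(x_0,0)$, and runs $\Lrn_r$. Otherwise it outputs a fixed hypothesis. The latter case has probability at most $1/8$.

The proof of Theorem~\ref{thm:proper} gives a distribution $D'$, realized by a hypothesis of component $n$, on which an attack without reordering defeats $\Lrn'$ with probability at least $1/2-6/n\ge3/8$. The same hypothesis realizes $D=\rho D'+(1-\rho)\delta_{(x_0,0)}$. When $|R|\le n$, a successful attack on $\Lrn'$ gives one on $\Lrn$ within the same budget. Hence $\Risk_b(\Lrn,m,D)\ge\rho(3/8-1/8)=n/(32m)$.
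\end{proof}

\subsection{Ensembles of optimal size}

We next show that Theorem~\ref{thm:ensemble} is tight up to a constant factor in $k$. The learner uses bagging, the second-moment bound of \citet{AHLZ24}, and the sparsification of \citet{MY16}. \citet{Mon26} combined the same three tools against test-time attacks.

\begin{definition}[Bagging distribution]
Fix an empirical risk minimizer $\ERM$ for $\cH$ that ignores the order of its input. For $n\le m$ and a training set $\cS$ of size $m$, let $\mu_\cS$ be the distribution of the output of $\ERM$ on the examples at a uniformly random set of $n$ positions.
\end{definition}

Reordering $\cS$ does not change $\mu_\cS$, and a random $n$-set meets $b$ given positions with probability at most $bn/m$. Therefore
\begin{equation}\label{eq:tv}
|\mu_{\cS'}(W)-\mu_\cS(W)|\le\frac{bn}m\qquad\text{for all }W\subseteq\cH\text{ and }\cS'\in\Rep_b(\cS).
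\end{equation}

\begin{theorem}[Ensembles of size $O(2^d)$ suffice]\label{thm:upper}
Let $\cH$ have VC dimension $d\ge1$ and dual VC dimension $d^*$, and let $1\le b\le m$. There is a deterministic learner that outputs the majority vote of $O(d^*+1)=O(2^d)$ members of $\cH$ and has $\Risk_b(\Lrn,m,D)=O(db/m)$ for every realizable $D$.
\end{theorem}

\begin{proof}
We may assume $m\ge16b$, since otherwise the bound is trivial. Put $n=\lfloor m/(16b)\rfloor$. By Fact~\ref{fact:sparse}, there are $O(d^*+1)$ hypotheses whose vote is within $1/8$ of the vote of $\mu_\cS$ at every point. The learner outputs their majority.

For a test example $(x,y)$, let $\lambda=\mu_\cS(\{h:h(x)\ne y\})$. Suppose $\lambda\le1/4$. By \eqref{eq:tv}, after any attack at most a $1/4+1/16+1/8<1/2$ fraction of the members are wrong. So the risk is at most $\Pr[\lambda>1/4]$.

Choose eight disjoint $n$-sets of positions uniformly at random, and let $Z$ be the fraction of them on which $\ERM$ mislabels $x$. Given $\cS$ and $(x,y)$, the mean of $Z$ is $\lambda$. The quantity $64\,Z(Z-1/8)$ counts ordered pairs of distinct sets on which $\ERM$ errs. It is therefore nonnegative, and its mean is $O(d/n)$ by Fact~\ref{fact:erm}. When $\lambda>1/4$, Jensen's inequality shows that its conditional mean is at least $64\lambda(\lambda-1/8)\ge2$. Hence $\Pr[\lambda>1/4]=O(d/n)=O(db/m)$.
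\end{proof}

\subsection{Classes of VC dimension one}

Finally, we show that the dimension in Theorem~\ref{thm:proper} cannot be lowered, unless the learner is required to be deterministic.

\begin{theorem}[Proper learning in VC dimension one]\label{thm:one}
\leavevmode
\begin{enumerate}
\item For every class of VC dimension $1$ and all $1\le b\le m$, there is a randomized proper learner with $\Risk_b(\Lrn,m,D)=O\big(\sqrt{b/m}\,\ln(2m/b)\big)$ for every realizable $D$. So the class is properly learnable under every budget $b=o(m)$.
\item There is a class of VC dimension $1$ such that, for every deterministic proper learner, every $m\ge12$ and every $b\ge2\sqrt{m\ln m}$, some realizable $D$ has $\Risk_b(\Lrn,m,D)\ge1/2-4/m$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Randomized learners.} Fix $h_0\in\cH$ and let $\cH_x=\{h\in\cH:h(x)\ne h_0(x)\}$. Any two sets $\cH_x$ and $\cH_{x'}$ are nested or disjoint, since otherwise $\{x,x'\}$ would be shattered. Hence $\cH$ has a linear order in which every $\cH_x$ is an interval. For finitely many hypotheses, such an order comes from a depth-first traversal of the inclusion forest, and the general case follows by compactness.

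Let $n=\lceil\sqrt{m/b}\,\rceil$. The seed is a uniform $\theta\in(0,1]$. The learner outputs the $\theta$-quantile of $\mu_\cS$, which is the least $h$ in its support with $\mu_\cS(\{h':h'\le h\})\ge\theta$.

Let $W$ be a nonempty interval and let $L$ be the set of hypotheses below it. The output on $\cS'$ lies in $W$ exactly when $\mu_{\cS'}(L)<\theta\le\mu_{\cS'}(L\cup W)$. By \eqref{eq:tv}, an attack on $\cS$ can achieve this only if
\[
\mu_\cS(L)-\frac{bn}m<\theta\le\mu_\cS(L\cup W)+\frac{bn}m .
\]
This has probability at most $\mu_\cS(W)+2bn/m$. The hypotheses that mislabel a given example form at most two intervals. So the risk is at most $4bn/m$ plus the expected error of $\ERM$ on $n$ clean examples. The latter is $O(\ln(2n)/n)$ by Fact~\ref{fact:erm}, which gives the bound.

\emph{Deterministic learners.} The domain consists of the pairs $(q,j)$ with $q\ge2$ and $0\le j\le q$. For $c\in[q]$, let $h_{q,c}$ be the indicator of $\{(q,0),(q,c)\}$. A shattered pair would have to be of this form, but no hypothesis labels it $(0,1)$. So the VC dimension is $1$.

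Put $q=m^2$, and for $j\in[q]$ define the bundle $\cE_j=\{((q,0),1),\,((q,j),0)\}$. For a distribution $p$ on $[q]$, let $D_p$ draw $j\sim p$ and output a uniform element of $\cE_j$. Let $T(\cS)=j$ if $\Lrn(\cS)=h_{q,j}$, and let $T(\cS)=1$ if the output is not of this form. In either case $\Lrn(\cS)$ errs on some example of $\cE_{T(\cS)}$.

The law of $T(\cS)$ under $\cS\sim D_p^m$ is a continuous function of $p$. By Brouwer's theorem, this law equals $p$ for some $p$. Choose $c$ with $p_c\le1/q$, and let $D$ be $D_p$ conditioned on $j\ne c$. It is realized by $h_{q,c}$.

Let $p'_j$ be the probability that $T(\cS)=j$ and none of the $m$ draws used the index $c$. Then $\sum_j(p_j-p'_j)\le1/m$. So the indices with $p'_j<p_j/2$ have total $p$-mass at most $2/m$. The indices with $p_j<m^{-3}$ have mass at most $1/m$, and so does $c$. For every remaining $j$, some example of $\cE_j$ is mislabeled with probability at least $1/(4m^3)$ under $D^m$. By Fact~\ref{fact:blow}, the attack on that example fails with probability at most $4/m$. The risk is therefore at least $\frac12(1-4/m)^2\ge1/2-4/m$.
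\end{proof}

\begin{remark}[What remains open]
We do not know whether every VC class is properly learnable when $b=o(\sqrt{m\log m})$. In that range, Corollary~\ref{cor:small} only shows that proper learners miss the optimal rate as $b\to\infty$. Also, the components of our classes are very large because of Ramsey's theorem, and it would be interesting to find smaller ones.
\end{remark}

\begin{thebibliography}{99}

\bibitem[Aden-Ali et~al.(2024)]{AHLZ24}
I.~Aden-Ali, M.~M. H{\o}gsgaard, K.~G. Larsen, and N.~Zhivotovskiy. Majority-of-three: The simplest optimal learner? In \emph{COLT}, 2024.

\bibitem[Alon et~al.(2019)]{ALMM19}
N.~Alon, R.~Livni, M.~Malliaris, and S.~Moran. Private PAC learning implies finite Littlestone dimension. In \emph{STOC}, 2019.

\bibitem[Assouad(1983)]{Ass83}
P.~Assouad. Densit\'e et dimension. \emph{Annales de l'Institut Fourier}, 33(3), 1983.

\bibitem[Balcan et~al.(2022)]{BBHS22}
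M.-F. Balcan, A.~Blum, S.~Hanneke, and D.~Sharma. Robustly-reliable learners under poisoning attacks. In \emph{COLT}, 2022.

\bibitem[Bilu and Linial(2006)]{BL06}
Y.~Bilu and N.~Linial. Lifts, discrepancy and nearly optimal spectral gap. \emph{Combinatorica}, 26(5), 2006.

\bibitem[Blanc(2026)]{Bla26}
G.~Blanc. Robust learning with optimal error. arXiv:2604.02555, 2026.

\bibitem[Blum et~al.(2021)]{BHQS21}
A.~Blum, S.~Hanneke, J.~Qian, and H.~Shao. Robust learning under clean-label attack. In \emph{COLT}, 2021.

\bibitem[Blumer et~al.(1989)]{BEHW89}
A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{Journal of the ACM}, 36(4), 1989.

\bibitem[Bshouty et~al.(2002)]{BEK02}
N.~H. Bshouty, N.~Eiron, and E.~Kushilevitz. PAC learning with nasty noise. \emph{Theoretical Computer Science}, 288(2), 2002.

\bibitem[Chase et~al.(2023)]{CMY23}
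Z.~Chase, S.~Moran, and A.~Yehudayoff. Stability and replicability in learning. In \emph{FOCS}, 2023.

\bibitem[Chornomaz et~al.(2025)]{CKMW25}
B.~Chornomaz, Y.~Koren, S.~Moran, and T.~Waknine. Agnostic learning under targeted poisoning: Optimal rates and the role of randomness. In \emph{NeurIPS}, 2025.

\bibitem[Erd\H{o}s and Sachs(1963)]{ES63}
P.~Erd\H{o}s and H.~Sachs. Regul\"are Graphen gegebener Taillenweite mit minimaler Knotenzahl. \emph{Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe}, 12, 1963.

\bibitem[Gao et~al.(2021)]{GKM21}
J.~Gao, A.~Karbasi, and M.~Mahmoody. Learning and certification under instance-targeted poisoning. In \emph{UAI}, 2021. arXiv:2105.08709.

\bibitem[Hanneke et~al.(2022)]{HKMMM22}
S.~Hanneke, A.~Karbasi, M.~Mahmoody, I.~Mehalel, and S.~Moran. On optimal learning under targeted data poisoning. In \emph{NeurIPS}, 2022.

\bibitem[Jia et~al.(2021)]{JCG21}
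J.~Jia, X.~Cao, and N.~Z. Gong. Intrinsic certified robustness of bagging against data poisoning attacks. In \emph{AAAI}, 2021.

\bibitem[Levine and Feizi(2021)]{LF21}
A.~Levine and S.~Feizi. Deep partition aggregation: Provable defenses against general poisoning attacks. In \emph{ICLR}, 2021.

\bibitem[Mahloujifar et~al.(2019)]{MDM19}
S.~Mahloujifar, D.~I. Diochnos, and M.~Mahmoody. The curse of concentration in robust learning: Evasion and poisoning attacks from concentration of measure. In \emph{AAAI}, 2019.

\bibitem[McDiarmid(1989)]{McD89}
C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, 1989.

\bibitem[Montasser(2026)]{Mon26}
O.~Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.

\bibitem[Montasser et~al.(2019)]{MHS19}
O.~Montasser, S.~Hanneke, and N.~Srebro. VC classes are adversarially robustly learnable, but only improperly. In \emph{COLT}, 2019.

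\bibitem[Moran and Yehudayoff(2016)]{MY16}
S.~Moran and A.~Yehudayoff. Sample compression schemes for VC classes. \emph{Journal of the ACM}, 63(3), 2016.

\bibitem[Vapnik and Chervonenkis(1971)]{VC71}
V.~N. Vapnik and A.~Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory of Probability and its Applications}, 16(2), 1971.

\end{thebibliography}

\appendix
\section{Useful facts}

\begin{fact}[\citealp{ES63}]\label{fact:girth}
For all integers $t\ge2$ and $g\ge3$, there is a finite $t$-regular simple graph of girth at least $g$.
\end{fact}

\begin{fact}[Concentration in product spaces]\label{fact:blow}
Let $D$ have finite support, and let $\mathcal B\subseteq\operatorname{supp}(D)^m$ be nonempty. The probability that $\cS\sim D^m$ is at Hamming distance more than $b$ from $\mathcal B$ is at most $\exp(-b^2/m)/D^m(\mathcal B)$.
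\end{fact}

\begin{proof}
Let $u$ be the mean distance from $\cS$ to $\mathcal B$. The bounded differences inequality \citep{McD89} gives $D^m(\mathcal B)\le\exp(-2u^2/m)$. It also bounds the probability in question by $\exp(-2\max\{b-u,0\}^2/m)$. Multiply the two bounds and use $u^2+\max\{b-u,0\}^2\ge b^2/2$.
\end{proof}

\begin{fact}[\citealp{VC71,Ass83}]\label{fact:sparse}
The dual VC dimension $d^*$ of $\cH$ is the VC dimension of the family of functions $h\mapsto h(x)$, for $x\in\cX$. If $\cH$ has VC dimension $d$, then $d^*<2^{d+1}$. For every finitely supported distribution $\mu$ on $\cH$, there are $h_1,\dots,h_k\in\cH$ with $k=O(d^*+1)$ such that $|\frac1k\sum_ih_i(x)-\E_{h\sim\mu}h(x)|\le1/8$ for all $x$.
\end{fact}

\begin{fact}[\citealp{BEHW89,AHLZ24}]\label{fact:erm}
Let $\cH$ have VC dimension $d\ge1$, and let $D$ be realizable. Draw $\cS_1,\cS_2\sim D^n$ and $(x,y)\sim D$ independently. For every empirical risk minimizer, $\ERM(\cS_1)$ mislabels $x$ with probability $O(d\ln(2n)/n)$. The probability that $\ERM(\cS_1)$ and $\ERM(\cS_2)$ both mislabel $x$ is $O(d/n)$.
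\end{fact}

\end{document}
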